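# Dyadic regression trees need a random shift to adapt to intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well dyadic trees can do in distribution-free regression on data of Assouad dimension $d$ in $\mathbb R^D$. On any fixed grid, for $d\ge 20$ and large $D$, the best worst-case risk is $n^{-\Theta(1/(d\,2^d\log\log n))}$, which is slower than every power of $n$. After one random translation of the grid, the usual penalized dyadic tree has risk $n^{-2/(2+d)}$, up to a fixed power of $\log(nD)$. The reason is that randomly shifted dyadic trees compete with optimal $k$-means on every distribution.

## 1 Introduction

Kpotufe [Kpo09] showed that a regressor built on random projection trees learns Lipschitz functions at the rate $n^{-2/(2+O(d\log d))}$, up to logarithms. The bound holds for every distribution on a set of Assouad dimension $d$, whatever the ambient dimension $D$. He motivates oblique splits by the weakness of axis-parallel rules. He also leaves open whether the adaptivity of dyadic trees, proved by Scott and Nowak [SN06] for classification on manifolds, extends to distribution-free regression.

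We answer this question. On a fixed grid, dyadic trees attain no polynomial rate until $n$ is exponential in $D$, even when $d=20$ and an oracle chooses the tree. On a randomly shifted grid, they improve the exponent $O(d\log d)$ of [Kpo09] to $d$, which is Stone's minimax exponent for $d$-dimensional data [Sto82].

### 1.1 Dyadic trees

A dyadic tree may choose which side of a cell to split, but it must split at the midpoint. For fixed $D$ this restriction does not affect the exponent. A ball of radius $r$ meets at most $2^D$ grid cubes of side $2r$, so counting occupied cubes gives the right rate, with a constant exponential in $D$. The question is whether a good choice of coordinates removes this constant.

The difficulty is that a cluster may sit on many grid hyperplanes. Each coordinate we inspect then cuts the cluster in half and tells us nothing about it. A random shift does not remove this difficulty by the usual argument. It separates two points with probability proportional to their distance, whereas regression can only afford the squared distance. Our construction postpones a split according to how close it comes to the bulk of the data.

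### 1.2 Background and related work

The examples against axis-parallel trees in [DF08, Kpo09] have Assouad dimension of order $\log D$ (see also [VKD09]). They therefore do not distinguish a dependence on $D$ from a dependence on $2^d$. Guha [Guh26] gives a set of bounded doubling dimension that defeats one particular random rule for coordinate cuts. Our lower bound has bounded $d$ and covers every choice of dyadic splits.

The exponent $d$ is known for trees built from metric balls [KO13]. Vempala [Vem12] makes $k$-$d$ trees adaptive by a random rotation, which gives up splits on single features.

The closest work is on explainable clustering [DFMR20]. Makarychev and Shan [MS22] show that an axis-parallel tree with $O(k)$ leaves and *freely chosen thresholds* comes within a factor $\widetilde O(\log^2k)$ of the optimal $k$-means cost. We borrow three of their ideas: splitting around coordinatewise medians, drawing the squared offset uniformly, and sharing a center between neighboring cells. Theorem 1 shows that their conclusion fails on a fixed dyadic grid. On a random grid, we must handle the splits that the grid forces near the median, and the reuse of one shift throughout the tree.

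Random shifts are a standard tool for quadtrees [Aro98]. The estimator we analyze is dyadic CART [Don97], with a penalty of Barron's type [Bar91].

## 2 Detailed overview of results

We observe $n$ i.i.d. pairs $(X_i,Y_i)$. The inputs have law $\mu$, supported on a subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^D$, and $Y_i\in[0,1]$. We assume $n,D\ge4$. Logarithms are in base 2, and $C$ denotes an absolute constant that may change from line to line.

### 2.1 Notions of intrinsic complexity

As in [Kpo09], $\mathcal X$ has *Assouad dimension* at most $d$ if its intersection with any ball can be covered by $2^d$ balls of half the radius. We also use the $k$-means cost
$$q_k(\mu)=\inf_{c_1,\dots,c_k}\mathbb E\min_i\|X-c_i\|^2 .$$
Assouad dimension at most $d$ gives a cover by at most $2^{d\ell}$ balls of radius $2^{-\ell}$. Taking $\ell=\lfloor\log n/(2+d)\rfloor$ yields
$$\min_k\big(k/n+q_k(\mu)\big)\le5\,n^{-2/(2+d)}.\tag{1}$$

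### 2.2 Grids and trees

A *shift* is a vector $s\in[-1,1)^D$. The dyadic intervals of coordinate $j$ are obtained from the root interval $(s_j-2,s_j+2]$ by repeated halving. Those of length $\theta\le2$ have their endpoints in $G_{j,\theta}=s_j+\theta\mathbb Z$.

A *dyadic tree* starts from the product of the root intervals and halves one side of the cell at each internal node. Its *size* $|\mathcal T|$ is its number of leaves. Its *width* is the largest number of pairwise disjoint internal cells. A tree has width at most $n$ if it has at most $n$ leaves, and also if it only splits cells that contain a training point.

### 2.3 Regression setup

We assume that $f(x)=\mathbb E[Y\mid X=x]$ is 1-Lipschitz, and write $\|g-f\|^2=\mathbb E(g(X)-f(X))^2$. Given $s$, the regressor $f_n$ minimizes
$$\sum_{i=1}^n(Y_i-g(X_i))^2+8|\mathcal T|\ln\big(8D(n+1)\big).$$
The minimum is over dyadic trees $\mathcal T$ and functions $g$ that are constant on the leaves of $\mathcal T$, with values in $\{0,1/n,\dots,1\}$. This regressor does not know $d$, and its tree has at most $n$ leaves.

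### 2.4 Main results

Write $\kappa(m)=d\,2^d\log\log m$.

**Theorem 1 (Fixed grid, lower bound).** *Let $d\ge20$ be an integer, and suppose that $m_*=\min\{n,D/\log n\}$ is large enough in terms of $d$. For every shift $s$ there are a distribution $\mu$, on a set of Assouad dimension at most $d$, and a 1-Lipschitz $f$ with the following property. Every $g$ that is constant on the leaves of a dyadic tree of width at most $n$ satisfies*
$$\|g-f\|^2\ge n^{-C/\kappa(m_*)}.$$

Thus the risk is $n^{-o(1)}$ whenever $D/\log n\to\infty$, even with noiseless labels. Taking $D/\log n$ to be a large constant shows that any bound $A(D)\,n^{-\alpha}$ with $\alpha>0$ needs $A(D)$ exponential in $D$.

**Theorem 2 (Fixed grid, upper bound).** *If $\mathcal X$ has Assouad dimension at most $d$, with $d\ge1$, then for every shift*
$$\mathbb E\|f_n-f\|^2\le C\,n^{-1/(C\kappa(\min\{n,D\}))}+C\,\frac{\log^2(nD)}{\sqrt n}.$$

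For $\log^2n\le D\le2^{n^{1/8}}$, the exponents in Theorems 1 and 2 agree up to an absolute factor.

**Theorem 3 (Random grid).** *Let $s$ be uniform on $[-1,1)^D$ and independent of the data. For every $\mu$,*
$$\mathbb E\|f_n-f\|^2\le C\log^{80}(nD)\,\min_k\big(k/n+q_k(\mu)\big).$$
*If $\mathcal X$ has Assouad dimension at most $d$, this is at most $C\log^{80}(nD)\,n^{-2/(2+d)}$.*

No constant here depends on $d$. Theorem 3 rests on a geometric statement. A *decoder* for a tree is a map $z$ into $\mathbb R^D$ that is constant on each leaf.

**Theorem 4 (Dyadic trees compete with $k$-means).** *Let $\mathcal C$ be a set of $k$ points of the unit ball. Let $H\ge\log(2kD)$ be an integer that exceeds an absolute constant, and let $s$ be uniform. There is a random dyadic tree $\mathcal T$ with shift $s$, and a decoder $z$, such that $\mathbb E|\mathcal T|\le3Hk$ and, for every $x$ in the unit ball,*
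$$\mathbb E\|x-z(x)\|^2\le H^{80}\Big(\min_{c\in\mathcal C}\|x-c\|^2+2^{-H}\Big).$$

### Analysis outline

Section 3 reduces the risk bounds to the construction of small trees with accurate decoders. Sections 4 and 5 prove Theorems 1 and 2. Section 6 proves Theorems 4 and 3, and can be read directly after Section 3.

## 3 Proof preliminaries

### 3.1 From decoders to risk

The following lemma is a standard form of complexity regularization [Bar91].

**Lemma 5 (Excess risk).** *For every shift, every dyadic tree $\mathcal T$ with that shift, and every decoder $z$,*
$$\mathbb E\|f_n-f\|^2\le4\,\mathbb E\|X-z(X)\|^2+C|\mathcal T|\log(nD)/n .$$

*Proof.* There are at most $(4D(n+1))^N$ candidates with $N$ leaves. Give each of them the cost $\pi(g)=N\ln(8D(n+1))$, so that $\sum_ge^{-\pi(g)}\le1$.

Let $W_g=(Y-g(X))^2-(Y-f(X))^2$. Then $|W_g|\le1$, $\mathbb EW_g=\|g-f\|^2$ and $\mathbb EW_g^2\le4\,\mathbb EW_g$. Hence $\mathbb Ee^{-W_g/8}\le e^{-\|g-f\|^2/16}$, and
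$$\mathbb E\sum_g\exp\Big(\frac n{16}\|g-f\|^2-\frac18\sum_iW_g(X_i,Y_i)-\pi(g)\Big)\le1 .$$
Keep only the term $g=f_n$, apply Jensen's inequality, and use the minimality of $f_n$. This gives $\mathbb E\|f_n-f\|^2\le2\|g-f\|^2+16\pi(g)/n$ for every candidate $g$.

Finally, extend $f$ to a 1-Lipschitz function from $\mathbb R^D$ to $[0,1]$, and take for $g$ a rounding of $f\circ z$. ∎

### 3.2 Queries

A *query* on coordinate $j$ is a partition of its root interval into finitely many dyadic intervals. The *answer* for $x$ is the interval that contains $x_j$.

An adaptive sequence of queries defines a *query tree*. Its nodes are the nonempty sets of points that have given the same answers so far, and these sets are dyadic boxes. A query with $p$ intervals can be carried out with fewer than $p$ splits. So every query tree expands into a dyadic tree.

## 4 Lower bound on a fixed grid

We place a cluster on a grid point and surround it, at many scales, by points that agree with it on whichever coordinates the tree inspects.

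### 4.1 Points that hide from any few coordinates

Call a finite set *$d$-hierarchical* if it is a single point, or if it can be partitioned into between $2$ and $2^d$ parts such that each part is $d$-hierarchical and has diameter less than a quarter of the smallest distance between two parts.

**Lemma 6.** *A $d$-hierarchical set has Assouad dimension at most $d$.*

*Proof.* Take a ball of radius $r$ that contains at least two points of the set. Consider the smallest set in the hierarchy that contains all these points. The ball meets two of its parts, so each of its parts has diameter less than $r/2$. ∎

**Lemma 7.** *Let $d\ge20$ be an integer, let $J\ge d$ be a power of two, and put $t=\lfloor d/20\rfloor\lfloor\log(J/d)\rfloor$. There are vectors $y(a)\in\mathbb R^{2^{10J}}$, indexed by words $a\in(\{0,1\}^d)^J$, such that:*

1. *$0.9\le\|y(a)\|\le1.1$;*
2. *if $a$ and $a'$ first differ in letter $j$, then $0.6\cdot16^{-j}\le\|y(a)-y(a')\|\le1.1\cdot16^{-j}$;*
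3. *for any $t$ coordinates, some $y(a)$ vanishes on all of them.*

*Proof.* Index the coordinates by strings $i\in\{0,1\}^{10J}$. For $b\in\{0,1\}^d$, let $\chi_b(i)\in\{0,1\}$ be the inner product, modulo 2, of $b$ with the first $d$ bits of $i$. Put
$$v_i(a)=1+\sum_{j=1}^J16^{-j}\chi_{a_j}(i)\in[1,16/15].$$

Call each power of two $P\in[d,J]$ a *phase*. The letters $a_j$ with $P/2<j\le P$ contain $dP/2$ bits. Read from them $\lfloor d/20\rfloor$ strings of length $10P$, and *erase* every coordinate that begins with one of these strings. Set $y_i(a)=0$ if $i$ is erased in some phase, and $y_i(a)=2^{-5J}v_i(a)$ otherwise.

Different phases use different letters. So we can choose $t$ of the strings freely, and make each a prefix of a prescribed coordinate. This proves (3).

Phase $P$ erases a fraction at most $d\,2^{-10P}\le2^{-9P}$ of the coordinates. The phases $P\ge j$ together erase a fraction at most
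$$2\cdot2^{-9\max\{j,d\}}\le2^{1-d}\,16^{-2j}.$$
Taking $j=1$ gives (1).

Now let $a$ and $a'$ first differ in letter $j$. Then $|v_i(a)-v_i(a')|$ is at most $\frac{16}{15}16^{-j}$ for all $i$, and at least $\frac{14}{15}16^{-j}$ for half of all $i$. The phases $P<j$ erase the same coordinates for both words. So a fraction at most $2^{2-d}16^{-2j}$ of the coordinates is erased for exactly one word, and a fraction at most $2^{2-d}$ is erased for at least one. This gives (2). ∎

### 4.2 Proof of Theorem 1

**Parameters.** Let $J$ be the largest power of two not exceeding $\sqrt{\log m_*}/10$. For large $m_*$, Lemma 7 gives $t\ge(d/C)\log\log m_*$. Put
$$T=\lceil\log2n\rceil,\qquad L=\Big\lceil\frac{T}{t(2^d-1)}\Big\rceil .$$
For each $\ell=1,\dots,L$, reserve $2^d-1$ blocks of $2^{10J}$ coordinates, all blocks being disjoint. For large $m_*$ there are at most $\log n$ blocks. So the number $D'$ of reserved coordinates satisfies $D'\le2^{10J}\log n\le D$. All other coordinates will be zero.

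**The set.** In each block of level $\ell$, place the vectors $16^{-\ell}y(a)$. Let $V_\ell$ consist of $0$ and all vectors of levels at least $\ell$.

Then $V_\ell$ is the union of $V_{\ell+1}$ and $2^d-1$ families of level $\ell$. These parts have diameter at most $2.2\cdot16^{-\ell-1}$ and mutual distances at least $0.9\cdot16^{-\ell}$. By Lemma 7(2), each family is $d$-hierarchical. Hence so is $V_1$.

For $\sigma\in\{\pm1\}^{D'}$, let $\nu(\sigma)=(\zeta\,16^{-i}\sigma_i)_{i\le D'}$. These vectors form a 1-hierarchical set. So for small enough $\zeta>0$, the set of all sums $y+\nu(\sigma)$ with $y\in V_1$ is $d$-hierarchical.

Let $\theta$ be the largest power of two not exceeding $1/\sqrt{D'}$. For $i\le D'$, choose $o_i\in G_{i,\theta}$ with $|o_i|\le\theta/2$. Let $\mu$ be uniform on the points
$$x(y,\sigma)=o+\theta\,(y+\nu(\sigma)).$$
These points lie in the unit ball, and by Lemma 6 they form a set of Assouad dimension at most $d$. Let $f(x)=\min\{1,\|x-o\|\}$.

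**The bound.** Fix a tree of width at most $n$. Let $Q_\sigma$ be the set of coordinates $i\le D'$ for which the path of $x(0,\sigma)$ has a split at $o_i$.

The nodes at which a path makes its $(T+1)$-st such split are disjoint, so there are at most $n$ of them. Each of them fixes $T$ signs. Hence $|Q_\sigma|\le T$ for at least half of all $\sigma$.

For such a $\sigma$, some block contains at most $t$ elements of $Q_\sigma$. By Lemma 7(3), some nonzero $y\in V_1$ vanishes on $Q_\sigma$. We claim that $x(y,\sigma)$ and $x(0,\sigma)$ lie in the same leaf.

They agree on $Q_\sigma$. In a coordinate $i\notin Q_\sigma$, all data lie in $(o_i-\theta,o_i+\theta)$. A dyadic interval with $o_i$ in its interior has its midpoint in $G_{i,\theta}$. Unless that midpoint is $o_i$, the split sends $o_i$ and all data to the same side. This proves the claim.

The values of $f$ at the two points differ by at least $\theta16^{-L}/2$. Summing over $\sigma$ gives
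$$\|g-f\|^2\ge\frac{\theta^2\,16^{-2L}}{16\,|V_1|}.$$
Finally, $L\le1+C\log n/\kappa(m_*)$, and $\log(|V_1|/\theta^2)\le Cd\sqrt{\log n}$. The latter is at most $\log n/\kappa(m_*)$ once $n$ is large in terms of $d$. ∎

## 5 Upper bound on a fixed grid

We locate $x$ in a sequence of shrinking balls. To choose each ball, we estimate inner products by sampling coordinates, as in [CHW12]. A chaining argument, in the spirit of [IN07], shows that very few samples serve the whole set.

### 5.1 Estimating an inner product

Let $\eta=1/200$, and let $\psi$ clip a real number to $[-1/\eta,1/\eta]$. Given a unit vector $u$, draw a coordinate $i$ with probability $u_i^2$. Put $\xi(v)=v_i/u_i$ if $|u_i|\ge\eta/\sqrt D$, and $\xi(v)=0$ otherwise. Then
$$\mathbb E\,\xi(v)^2\le\|v\|^2,\qquad|\xi(v)|\le\sqrt D\,\|v\|/\eta .$$
For $\|v\|\le1$ we also have $|\mathbb E\psi(\xi(v))-\langle u,v\rangle|\le2\eta$, since the clipping and the dropped coordinates each contribute at most $\eta$.

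For independent copies $\xi_1,\dots,\xi_t$, write $\Psi(v)=\frac1t\sum_{q=1}^t\psi(\xi_q(v))$.

**Lemma 8.** *Let $W$ be a subset of the unit ball with Assouad dimension at most $d$, and let $t=\lceil Cd\log\log\min\{n,D\}\rceil$. There is an event $\mathcal E$ of probability at least $1/2$ such that, for every $v\in W$,*
$$\mathbb P\big(|\Psi(v)-\langle u,v\rangle|>6\eta\ \big|\ \mathcal E\big)\le t/n^2 .$$

*Proof.* Let $\delta_j=2^{-2^j}$ for $j_0\le j\le j_1$. Here $j_0$ is a large constant, and $j_1\ge j_0$ is the first index with $\delta_{j_1}\le\eta^2/\min\{n,D\}$. Let $v^j$ be the point nearest to $v$ in a $\delta_j$-cover of $W$ of size at most $\delta_j^{-d}$.

There are at most $\delta_j^{-3d}$ links $v^{j+1}-v^j$, each of norm at most $2\delta_j$. For a given link, let $N$ count the functionals $\xi_q$ whose absolute value on it exceeds $\sqrt{\delta_j}$. Each does so with probability at most $4\delta_j$. Hence $\mathbb E\,\delta_j^{-N/2}\le\exp(4t\sqrt{\delta_j})$, and
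$$\mathbb P\big(N\ge8d+8t\sqrt{\delta_j}\big)\le\delta_j^{4d}.$$
With probability at least $3/4$, this happens for no link. In that case, for all $v\in W$,
$$|\Psi(v^{j_1})-\Psi(v^{j_0})|\le\sum_{j=j_0}^{j_1-1}\Big(\sqrt{\delta_j}+\frac2\eta\Big(\frac{8d}t+8\sqrt{\delta_j}\Big)\Big)\le\eta .$$
By Hoeffding's inequality, with probability at least $3/4$, $\Psi$ is within $\eta$ of its mean at every point of the coarsest cover. Let $\mathcal E$ be the intersection of these two events. Since $|\mathbb E\Psi(v^{j_0})-\mathbb E\Psi(v)|\le\delta_{j_0}\le\eta$, we have $|\Psi(v^{j_1})-\langle u,v\rangle|\le5\eta$ on $\mathcal E$.

It now suffices that $|\xi_q(v-v^{j_1})|\le\eta$ for all $q$. This always holds if $D\le n$. Otherwise it fails with conditional probability at most $2t\delta_{j_1}^2/\eta^2\le t/n^2$. ∎

### 5.2 Proof of Theorem 2

**Stages.** We run $L$ stages, starting from $z=0$ and $r=1$. A stage is *on track* for $x\in\mathcal X$ if $\|x-z\|\le r$.

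Cover $\mathcal X\cap B(z,r)$ by at most $2^d$ balls $B(c,r/2)$, each meeting this set. If the set is empty, stop. For each center $c\ne z$, apply Lemma 8 with $u=(c-z)/\|c-z\|$ and $W=(\mathcal X\cap B(z,r)-z)/r$, and draw fresh functionals conditioned on $\mathcal E$.

Put $v=(x-z)/r$. The queries described below determine each $\psi(\xi_q(v))$ to within $\eta$. Since $\|c-z\|\le3r/2$, this estimates
$$\|x-c\|^2-\|x-z\|^2=\|c-z\|^2-2r\|c-z\|\langle u,v\rangle$$
to within $21\eta r^2$, except with the failure probability in Lemma 8. The center with the smallest estimate satisfies
$$\|x-c\|^2\le(1/4+42\eta)r^2\le(3r/4)^2.$$
It becomes the new $z$, and $r$ becomes $3r/4$.

Put $\epsilon=(3/4)^L$ and $T=2^dtL$. Each point is asked at most $T$ queries, and it goes off track with probability at most $T/n^2$.

**Queries.** For a nonzero functional on coordinate $i$, put $b=r|u_i|$. Halve each interval $I$ as long as
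$$|I|>\max\{\eta b,\ \eta^2\operatorname{dist}(I,z_i)\}.$$
Each resulting interval either has length at most $\eta b$ or lies where $\psi(\xi(v))$ is constant. So the answer determines $\psi(\xi(v))$ to within $\eta$.

There are $O(1)$ intervals of each length, hence $O(\log(2D/\epsilon))$ in total. Give $I$ the weight $(1+\operatorname{dist}(I,z_i)/b)^{-1}$. All lengths exceed $\eta b/2$, and an interval longer than $\eta b$ has weight at most $b/|I|$. So the weights sum to at most an absolute constant $C_1\ge1$.

**Pruning.** Stop, and output the current $z$, as soon as the product of the weights of the answers falls below $4^{-T}\epsilon^2$. The products at depth $q$ sum to at most $C_1^q$. So at most $C_1^q4^T\epsilon^{-2}$ nodes of that depth are expanded. Since $L\le T$, the tree has size at most $C_2^T\log(2D)$, for an absolute constant $C_2\ge2$.

The inverse weight of an answer is at most $1+|\xi_q(v)|$. In a stage that is on track,
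$$\mathbb E\Big[\prod_{q\le t}(1+|\xi_q(v)|)\ \Big|\ \mathcal E\Big]\le2\cdot2^t\le4^t.$$
By independence and Markov's inequality, $x$ is stopped before going off track with probability at most $\epsilon^2$. All outputs have norm at most $2$, so
$$\mathbb E\|x-z(x)\|^2\le C(\epsilon^2+T/n^2).$$
Take the largest $L\ge0$ with $C_2^T\le\sqrt n$, and average Lemma 5 over the random tree. ∎

## 6 Upper bound on a random grid

We describe a large query tree and show that each center is close to few of its branches. We then keep only those branches.

### 6.1 Margins

Put $\iota=2^{-H}$ and $\gamma=H^{-7}$. No interval will be shorter than $\iota$.

Condition on $s$ modulo $\iota$. This fixes the intervals of length $\iota$, whose midpoints we call *lattice points*. Round the coordinates of $x$ and of all centers to the lattice points of their intervals. This does not change the leaf of $x$. Since $D\iota^2\le2^{-H}$, it suffices to prove Theorem 4 for the rounded points, with $CH^{79}$ in place of $H^{80}$.

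For a lattice point $y$ in coordinate $j$, define its *margin* and its *speed* by
$$\beta_j(y)=\min_{\theta\in\{\iota,2\iota,\dots,2\}}\frac{\operatorname{dist}(y,G_{j,\theta})}\theta,\qquad w_j(y)=\begin{cases}1&\text{if }\beta_j(y)\ge\gamma,\\ \gamma\,\beta_j(y)&\text{otherwise.}\end{cases}$$
A fixed $y$ is uniformly placed among the lattice points of its interval of length $\theta$. So each ratio in the minimum is at most $b$ with probability at most $4b$. Also $\beta_j(y)\ge\iota/4$. Therefore
$$\mathbb P(\beta_j(y)\le b)\le CHb,\qquad\mathbb E\frac1{\beta_j(y)}\le CH^2,\qquad\mathbb E\frac1{w_j(y)}\le CH^9.\tag{2}$$

### 6.2 The query tree

Given a lattice point $m_j$ and a radius $\rho>0$, a *probe* is the following query on coordinate $j$. Write $w=w_j(m_j)$. Let $h$ be the largest length in $\{\iota,2\iota,\dots,4\}$ that does not exceed $\max\{\iota,\rho/\sqrt w\}$.

- Halve the interval containing $m_j$ until it has length $h$. We call the result the *central* interval.
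- Halve every other interval $I$ as long as $|I|>\max\{\iota,\gamma\operatorname{dist}(I,m_j)\}$.

An answer *fires* if all its lattice points are farther than $\rho$ from $m_j$. Probes have three properties.

**(P1)** The answer containing a lattice point $y$ fires only if $|y-m_j|>\rho$. It does fire if $|y-m_j|>(1+\gamma)\rho/\sqrt w$.

**(P2)** Every noncentral answer has $|I|\le2\operatorname{dist}(I,m_j)$. Every answer has $|y-m_j|\le4|I|/\gamma$ for all $y\in I$.

**(P3)** Either $h=4$, and the root interval is the only answer, or $h>\rho/(2\sqrt w)$.

The second part of (P2) holds for noncentral $I$ because its parent was halved. The rest is immediate from the definition.

Let the *clocks* $U_{t,a,j}$ be independent and uniform on $(0,1)$.

> **Procedure locate($x$).** Start with $S=\mathcal C$ and $F=\emptyset$. For epochs $t=0,1,\dots$, as long as $S\ne\emptyset$:
>
> 1. Let $m$ be the coordinatewise lower median of $S$.
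> 2. For rounds $a=0,\dots,H$, and within each round for $j=1,\dots,D$, perform step $(t,a,j)$:
>    - If $j\in F$, ask for the dyadic interval of length $2^{-a}$ that contains $x_j$.
>    - Otherwise, probe around $m_j$ with radius $\rho=2^{-a}\sqrt{U_{t,a,j}}$. If the answer fires, add $j$ to $F$, keep in $S$ only the centers strictly on the same side of $m_j$ as the answer, and go to the next epoch.
> 3. If nothing fired in this epoch, stop.

Each firing removes at least half of $S$, so there are at most $H$ firings. Let $\mathcal Q$ be the resulting query tree.

An interval $I$ in coordinate $j$ is *compatible* with a center $c$ if $\operatorname{dist}(I,c_j)\le\gamma^3|I|$. A center is *present* at a node of $\mathcal Q$ if it is compatible with all answers leading to that node. By (P2), a center present at a node belongs to that node's set $S$.

### 6.3 Each center is present on few branches

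Fix a center $c$. For a probe in round $a$, put
$$\Delta=|c_j-m_j|,\qquad p=\mathbb P(\rho<\Delta)=\min\{1,4^a\Delta^2\}.$$
Call the probe *plain* for $c$ if all of the following hold:

- the only compatible answer is the one that contains $c_j$;
- this answer fires exactly when $\rho<\Delta$;
- if it fires, then $\beta_j(c_j)>\gamma^3$.

Otherwise call it *exceptional*. Note that when $\beta_j(c_j)>\gamma^3$, every compatible interval contains $c_j$.

**Lemma 9 (Exceptional probes).** *For fixed $m_j$ and $a$, the probe is exceptional with probability at most $C_3H^{-5}p$, over $s_j$ and the clock. Here $C_3$ is an absolute constant.*

*Proof.* Write $\beta=\beta_j(m_j)$. We first check that the probe is plain if
$$\Delta\le\rho\quad\text{and}\quad\Delta\le\beta\rho/(4\sqrt w).\tag{3}$$
This is clear if $h=4$. Otherwise (P3) gives $2\Delta<\beta h$, and the endpoints of the central interval are at distance at least $\beta h$ from $m_j$. So $c_j$ lies in the central interval, which does not fire. By (P2), any other answer has
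$$\operatorname{dist}(I,c_j)\ge\operatorname{dist}(I,m_j)/2\ge|I|/4,$$
so it is not compatible.

Suppose that $\beta<\gamma$ and (3) fails. Then $\rho<\Delta$ or $U<16\gamma\,4^a\Delta^2/\beta$. By (2), this case has probability at most
$$CH\gamma p+\min\{CH\gamma,\ CH^2\gamma\,4^a\Delta^2\}\le CH^2\gamma p.$$

Suppose that $\beta\ge\gamma$ and (3) fails. Then $w=1$ and $\rho<4\Delta/\gamma$. By (P1), the probe is plain unless $\beta_j(c_j)\le\gamma^3$ or $\rho<\Delta\le(1+\gamma)\rho$. The clock is independent of $s_j$, so the first possibility has probability at most $(16p/\gamma^2)\cdot CH\gamma^3$. The second has probability at most $2\gamma p$. ∎

Let $\mathcal L_c$ be the set of nodes at which $c$ is present and that have no child at which $c$ is present. These nodes are disjoint. For $A\in\mathcal L_c$, let $B_c(A)$ be the set of coordinates that have an exceptional probe on the path to $A$. Put $K=4H^2$.

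**Lemma 10 (Number of branches).** $\ \mathbb E\sum_{A\in\mathcal L_c}K^{|B_c(A)|}\le2.$

*Proof.* The medians depend on the shift, so Lemma 9 does not apply directly along a path. We instead dominate the paths by a branching process whose motion reads few coordinates of $s$.

A *particle* carries a state of the procedure, a set $R$ of *exposed* coordinates, and a lattice value $y_j$ for each $j\in R$. Its weight is $K^{|R|}$. We start with one particle, for which $R=\emptyset$.

Let $\mathcal Y_j$ contain one lattice point from each dyadic interval in coordinate $j$ that is compatible with $c$. At most two intervals of each length are compatible, so $|\mathcal Y_j|\le3H$. A particle performs a step on coordinate $j$ as follows.

- If $j\in F$, it moves on.
- If $j\in R\setminus F$, it acts as the procedure does on the value $y_j$.
- If $j\notin R\cup F$, it fires exactly when $\rho<\Delta$, toward the side of $c_j$. If the probe is exceptional, it *also* spawns a new particle for each $y_j\in\mathcal Y_j$. The new particle has $j$ added to $R$, and performs this same step with the value $y_j$.

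A finished particle defines a point $y$, with $y_j=c_j$ for $j\notin R$.

*Domination.* Let $A\in\mathcal L_c$. Each side of $A$ is compatible with $c$. For $j\in B_c(A)$, choose $y_j\in\mathcal Y_j$ in the $j$-th side of $A$. For $j\notin B_c(A)$, every answer on the path contains $c_j$. This holds for the probes because they are plain, and after a firing because $\beta_j(c_j)>\gamma^3$.

Consider the lineage that exposes each $j\in B_c(A)$ at its first exceptional probe, with the chosen value, and exposes nothing else. It reproduces the firings on the path to $A$. It finishes with $R=B_c(A)$ and $y\in A$. Since the nodes $A$ are disjoint, the sum in the lemma is at most the total weight of the finished particles.

*Expectation.* The existence and state of a given lineage are determined by the clocks it has used and by the shifts $s_j$ with $j\in R$. Conditionally on these, all other clocks and shifts remain independent and uniform. So Lemma 9 applies at its next step on an unexposed coordinate.

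Put $\lambda=1-3HK\cdot C_3H^{-5}$. We claim that, for a particle that has fired $t$ times, the conditional expected final weight of the particle and its future descendants is at most $K^{|R|}\lambda^{t-H}$.

We use backward induction on the steps. The claim holds for finished particles, and the first two kinds of step preserve it. At a step of the third kind, the continuing particle contributes at most $p\lambda+1-p$ times the claimed bound. The spawned particles contribute at most $3HK\cdot C_3H^{-5}p=(1-\lambda)p$ times that bound. These two factors sum to $1$.

The expected total weight is therefore at most $\lambda^{-H}$. Since $1-\lambda=O(H^{-2})$, this is at most $2$. ∎

### 6.4 The final tree

Call a node of $\mathcal Q$ *live* if some center is present there. Let $\mathcal L$ be the set of live nodes with no live child. For each $A\in\mathcal L$, pick a center $c^A$ present at $A$, and write $B(A)=B_{c^A}(A)$.

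**Lemma 11 (Pruning).** *There is a dyadic tree, with each leaf assigned to a member of $\mathcal L$, such that each member receives at most $H+3$ leaves. If $x$ lies in a live node $u$, then its leaf is assigned to $u$ or to a descendant of $u$.*

*Proof.* Expand $\mathcal Q$ into a dyadic tree $\mathcal T_0$. We maintain a cell $A'$ of the new tree and a node $A\subset A'$ of $\mathcal T_0$, both initially the root.

First replace $A$ by the lowest node that contains the same members of $\mathcal L$. If this node is a member, assign $A'$ to it.

Otherwise $A$ is split along some coordinate $j$, with members on both sides. Halve $A'$ along $j$ until its $j$-th side equals that of $A$. Assign the pieces cut off, at most $H+2$ of them, to the rightmost member in the left subtree of $A$. Then split once more and recurse on both halves. Each member receives cut-off pieces from at most one node $A$.

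Let $x$ lie in a live node $u$. As long as $A$ strictly contains $u$, the point $x$ is not cut off, and it moves to the child that contains $u$. Once $A\subset u$, all further assignments are to members inside $u$. ∎

We now refine each leaf assigned to $A$, along every coordinate $j\in B(A)$. Halve a side $I$ as long as $|I|>\iota$ and $|I|>\operatorname{dist}(I,m_j)$ for one of the at most $H$ medians $m$ on the path to $A$. Each median causes at most three intervals of each length to be halved. So each side is cut into at most $K$ pieces.

This defines $\mathcal T$. By Lemmas 10 and 11,
$$\mathbb E|\mathcal T|\le2(H+3)k\le3Hk.$$
On a leaf that comes from $A$, let $z$ be the lattice point of the leaf nearest to $c^A$.

### 6.5 Accuracy of the decoder

Fix $x$ and its nearest center $c$. Let $u$ be the last node on the path of $x$ in $\mathcal Q$ at which $c$ is present. Let $m$ and $F$ be the median and the set of fired coordinates at $u$.

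Either $c$ is *lost* at the step $(t,a,i)$ performed at $u$, or the procedure ends at $u$ after round $H$. In the second case put $a=H+1$.

**Lemma 12 (Error at the last shared node).** *Outside an event of probability at most $2\cdot4^{-H}$, if $a\ge1$ then*
$$\|x-z(x)\|^2\le CH^24^{-a}+2\sum_{j\notin F}(x_j-m_j)^2 .$$

*Proof.* A median is determined by the coordinates and sides of the earlier firings. So it belongs to a fixed list of at most $(2D+1)^H$ vectors. For a vector $m'$ in this list, a center $c'$ and indices $t',a'$, put
$$N=\#\big\{j:|c'_j-m'_j|>2^{-a'}\sqrt{U_{t',a',j}}\big\},\qquad M=\mathbb EN=\sum_j\min\{1,4^{a'}(c'_j-m'_j)^2\}.$$
Since $\mathbb Ee^{-N}\le e^{-M/2}$, we have $\mathbb P(M>2N+4H^2)\le e^{-2H^2}$. By a union bound, $M\le2N+4H^2$ holds for all choices, except with probability at most $4^{-H}$.

By Lemma 10, $|B(A)|\le H$ for all $A\in\mathcal L$, except with probability at most $2kK^{-H}\le4^{-H}$. Assume that both statements hold.

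Let the leaf of $x$ come from $A$, and put $c'=c^A$. By Lemma 11, the path to $A$ passes through $u$. So it contains the whole of round $a-1$ of the epoch of $u$, in which nothing fired. In every coordinate, $|x_j-z_j|\le|x_j-c'_j|$. There are three kinds of coordinates.

- For $j\in F$, the center $c'$ is compatible with an interval of length $2^{1-a}$ that contains $x_j$. So $|x_j-z_j|\le2^{2-a}$.
- For $j\in B(A)\setminus F$, the final refinement gives $|x_j-z_j|\le|x_j-m_j|$.
- For every other $j$, the probe in round $a-1$ was plain for $c'$ and did not fire. So $|c'_j-m_j|\le\rho\le2^{1-a}$.

The last item shows that $N\le|F|+|B(A)|\le2H$ for this round. It also shows that the sum of $(c'_j-m_j)^2$ over coordinates of the third kind is at most $4^{1-a}M\le CH^24^{-a}$. Adding the three contributions proves the lemma. ∎

It remains to control two things: $c$ may be lost early, and $x$ may be far from $m$ without firing. Both events have heavy tails. We show that they are governed by different coordinates of the randomness. Let $\omega_j$ denote $s_j$ together with all clocks of coordinate $j$, and put $e_j=|x_j-c_j|$.

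**Lemma 13 (Losing the center).** *There are variables $\Lambda_j\ge0$, each a function of $\omega_j$ alone, with $\mathbb E\Lambda_j\le CH^{67}e_j^2$ and the following property. If $c$ is lost at step $(t,a,i)$, then $4^{-a}\le\Lambda_i$. If moreover $i\notin F$, then $|x_i-m_i|\le4\gamma^{-4}e_i$.*

*Proof.* The answer $I$ at that step contains $x_i$ and is not compatible with $c$. So $|I|<\gamma^{-3}e_i$.

Suppose $i\notin F$. Then (P2) gives the bound on $|x_i-m_i|$. The root interval is compatible with $c$, so $h\le2$. Whether or not $I$ is central, some endpoint of the central interval is within $4\gamma^{-4}e_i$ of both $x_i$ and $m_i$. Hence $\beta_i(m_i)h$ and $\beta_i(x_i)h$ are both at most $4\gamma^{-4}e_i$. Using (P3) and $w\le\beta_i(m_i)/\gamma$, we obtain
$$4^{-a}U_{t,a,i}=\rho^2\le4wh^2\le\frac{64\,\gamma^{-9}e_i^2}{\beta_i(x_i)}=:\tau_i .$$
The right side does not involve $m$. If $i\in F$, then $4^{-a}U_{t,a,i}\le\tau_i$ holds as well, because $|I|=2^{-a}$.

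For every $j$, define $\tau_j$ by the same formula, and put
$$\Lambda_j=\sum_{t'<H}\sum_{a'\le H}4^{-a'}\,\mathbf 1\{4^{-a'}U_{t',a',j}\le\tau_j\}.$$
Then $\mathbb E\Lambda_j\le H(H+1)\,\mathbb E\tau_j\le CH^{67}e_j^2$, by (2). ∎

For a probe of coordinate $j$ in round $a'$, around $m'_j$, call $4^{a'}(x_j-m'_j)^2$ its *value*. Let $Z_j$ be the total value of the probes of coordinate $j$ on the path of $x$ that do not fire.

**Lemma 14 (Undetected error).** *We have $\mathbb E\sum_jZ_j\le CH^{12}$. For every $i$, we also have $\mathbb E\big[\sum_{j\ne i}Z_j\,\big|\,\omega_i\big]\le CH^{12}$.*

*Proof.* Fix $j$ and condition on $\omega_{-j}$, the randomness of all other coordinates. Run the procedure on $x$ while forbidding coordinate $j$ to fire. The medians of this run do not depend on $\omega_j$, and the true run agrees with it until $j$ fires. It has at most $H(H+1)$ probes of coordinate $j$. Let $q_*$ be their largest value.

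By (P1), a probe of value $q$ that does not fire has $q\le4U/w$. So it contributes at most $4\min\{1,q\}/w$ to $Z_j$. By (2),
$$\mathbb E[Z_j\mid\omega_{-j}]\le CH^{11}\min\{1,q_*\}.$$

On the other hand, suppose that $w=1$ and $4U<q_*$ at the probe of value $q_*$. Then $j$ fires in the true run, at that probe or earlier. This has probability at least $\min\{1,q_*\}/8$. Therefore
$$\mathbb E[Z_j\mid\omega_{-j}]\le CH^{11}\,\mathbb P(j\text{ fires}\mid\omega_{-j}).$$
Now average, either unconditionally or given $\omega_i$ with $i\ne j$, and sum over $j$. At most $H$ coordinates fire. ∎

*Proof of Theorem 4.* We always have $\|x-z(x)\|^2\le\|x-c^A\|^2\le16$. This covers the case $a=0$ and the event excluded in Lemma 12. Outside that event, Lemmas 12 and 13 give
$$\|x-z(x)\|^2\le32\gamma^{-8}\|x-c\|^2+C\sum_i\Lambda_i\Big(H^2+\sum_{j\ne i}Z_j\Big)+C4^{-H}\Big(H^2+\sum_jZ_j\Big).$$
Here we used $(x_j-m_j)^2\le4^{1-a}Z_j$ for $j\notin F$, which holds because nothing fired in round $a-1$. The first term accounts for the coordinate at which $c$ is lost. The last term accounts for the case in which $c$ is never lost.

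Since $\Lambda_i$ is a function of $\omega_i$, Lemmas 13 and 14 bound the expectation by $CH^{79}(\|x-c\|^2+4^{-H})$. ∎

*Proof of Theorem 3.* We may assume that $k\le n$ and that the centers lie in the unit ball. Apply Theorem 4 with $H=\lceil\log(2nD)\rceil+C$, and integrate over $x\sim\mu$. Then average Lemma 5 over the shift and the tree. The second statement follows from (1). ∎

## 7 Final remarks

The advantage of random projections over dyadic trees argued in [Kpo09] is real on every fixed grid, already for bounded Assouad dimension. As far as risk is concerned, one random translation removes it, up to logarithms.

Theorem 3 does not retain the computational guarantees of [Kpo09]. We do not bound the time needed to find the penalized minimizer, and our trees need not have logarithmic height. Some loss in height is unavoidable, since separating $k$ coordinate vectors takes height $k-1$ in any axis-parallel tree.

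The exponent $80$ was not optimized, and we do not know the right power of the logarithm. For fixed grids, our bounds leave open the case $d<20$ and the exact order of the exponent when $D$ is only slightly larger than $\log n$.
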